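# Extracting Near-Optimal Finite State Machines from Recurrent Neural Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network language model (RNN-LM) is often interpreted by extracting a finite state machine from it. Marzouk and de la Higuera asked what guarantees such an extraction can have, and showed that even comparing a network with one given automaton is undecidable or NP-hard. We show that one can nevertheless compete with the best automaton of a given size in polynomial time. The network is arbitrary and need not be close to any automaton. In randomized time polynomial in the size of the network, the length of its typical strings, $n$, $k$ and $1/\varepsilon$, we obtain the following. (a) A stochastic weighted automaton whose Hellinger distance to the network is at most $\varepsilon$ more than that of the best $n$-state deterministic, or unambiguous, probabilistic automaton. For total variation we lose a factor of two. (b) A weighted automaton with a thresholded output that comes within $\varepsilon$ of the best $n$-state $k$-ambiguous probabilistic automaton, in either distance. We also prove that (c) no such algorithm exists for the Kullback–Leibler divergence, unless noisy parities can be distinguished from random labels. The positive results use no unproved assumption and apply equally to LSTMs and GRUs.

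**Keywords:** Recurrent Neural Networks, Automata Extraction, Distances, Agnostic Learning.

## 1 Introduction

Recurrent neural networks model sequences well, but their weights say little about what they have learned. An established remedy is to extract a finite state machine from the trained network and to study the machine instead. Two families of algorithms are used for this.

- **Methods for arbitrary networks.** These cluster hidden states, factor a Hankel matrix, or adapt query learning [2–5]. They can be run on any network, but their error is not bounded in terms of the best error attainable with a given number of states. When the result is poor, one cannot tell whether the method failed or no good automaton exists.
- **Methods for targets that are automata.** These come with proofs [6–9], under the assumption that the target is itself a small automaton. Nothing forces a trained network to satisfy this assumption.

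Marzouk and de la Higuera [1] asked what guarantees extraction can offer and what it costs. They began with what looks like a preliminary question, comparing a network with a single automaton, and found it intractable. We address the extraction question itself: given any network, can we efficiently find a machine that is as close to it as the best $n$-state automaton?

We allow an additive error $\varepsilon$, and we allow the extracted machine to be weighted and polynomially larger. Its size may not depend on the size of the network. Write $\mathrm{opt}$ for the distance from the network to the best competing automaton. The results are:

(a) Against $n$-state unambiguous probabilistic automata, which include the deterministic ones, we extract a stochastic weighted automaton at Hellinger distance at most $\mathrm{opt}+\varepsilon$, or at total variation distance at most $2\,\mathrm{opt}+\varepsilon$ (Theorems 4.4 and 4.7). Its measured error is therefore also a lower bound, up to $O(\varepsilon)$, on the Hellinger error of every competitor (Corollary 4.5).

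(b) Against $n$-state $k$-ambiguous probabilistic automata, we reach $\mathrm{opt}+\varepsilon$ in either distance with a thresholded weighted automaton. The time is polynomial in $k$ as well (Theorem 5.4).

(c) For the Kullback–Leibler divergence, the same task is as hard as the noisy parity problem, even when the weights of the network are known (Theorem 6.1).

The proofs embed distributions in a Euclidean space in which the competing automata have low rank. For (a), the embedding is the square root. For (b), it tags each path with the order of magnitude of its weight. In this space, the errors made by discarding information at different positions of a string are orthogonal, so they do not compound. What may be discarded is found by attaching a prefix drawn from the machine under construction to a suffix drawn from the network.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4, 5 and 6 prove (a), (b) and (c).

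## 2 Related works

### 2.1 Comparing networks and automata

Chen et al. [10] proved that equivalence of two ReLU RNN-LMs is undecidable. In [1] this is extended to a network and a deterministic probabilistic automaton, and the Tchebychev distance to a probabilistic automaton is shown to be NP-hard over a finite support. These reductions rely on exact equality or on exponentially small differences. They leave room for algorithms with inverse polynomial accuracy.

### 2.2 Learning automata

Learning deterministic probabilistic automata from samples alone is as hard as learning noisy parities [11]. It becomes feasible when the states are distinguishable [7]. Weighted automata can be learned exactly from queries [6]. Kakade et al. [8] learn low-rank distributions from conditional probabilities, and Liu and Moitra [9] do so from conditional samples. Their theorems are stated for targets of low rank. Golowich, Liu and Shetty [12] instead assume low-rank structure in the logits. Our theorems assume no structure in the target and hold for every value of $\mathrm{opt}$.

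### 2.3 Low-rank approximation of tensors

The closest earlier result comes from quantum tomography. Bakshi et al. [13, Theorem 1.5] find a matrix product state whose fidelity with an arbitrary state is nearly that of the best one of smaller bond dimension. See [14, 15] for later developments. These algorithms measure copies of a quantum state. Proposition 4.2 is a classical counterpart of the theorem of [13], and its left-to-right sweep is the tensor-train decomposition of Oseledets [16].

Our estimator combines the two-prefix test of Kushilevitz and Mansour [17] with Van den Nest's estimator of overlaps [18]. The sampling procedure is that of Ferris and Vidal [19]. Squaring a weighted automaton to obtain a distribution is due to Bailly [20]. Gradient descent with compressed gradients was used for decision trees by Gopalan, Kalai and Klivans [21].

## 3 Definitions and Notations

Let $\Sigma$ be a finite alphabet, $\#$ an end marker, and $\Gamma=\Sigma\cup\{\#\}$. We write $x_+=\max(x,0)$ and assume $0<\varepsilon\le1$. For functions on a finite set, $\langle f,g\rangle=\sum_x f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$.

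**Distances.** For distributions $P,Q$ on $\Sigma^*$, the total variation and Hellinger distances are
$$d_{TV}(P,Q)=\sum_w (P(w)-Q(w))_+=1-\sum_w\min(P(w),Q(w)),$$
$$d_H(P,Q)=\Big(1-\sum_w\sqrt{P(w)Q(w)}\Big)^{1/2}.$$
Both are metrics, and $d_H^2\le d_{TV}$. The cross-entropy is $H(P,Q)=-\sum_wP(w)\log_2Q(w)$, and $\mathrm{KL}(P\|Q)=H(P,Q)-H(P,P)$.

**RNN language models.** A first-order RNN-LM $R$ [1, 10] has rational weights. It reads $\#$ and then the letters of a string, updating its state on a symbol $a$ by $h\leftarrow\sigma(Wh+W'_a)$. The next symbol has distribution $\mathrm{softmax}_2(Oh+O')$, and generation stops at $\#$. We assume that $R$ is *consistent*, that is, $\sum_wR(w)=1$.

Our algorithms use one property of $R$: the next-symbol distribution after a prefix $u$ can be computed to $b$ bits in time polynomial in $|u|$, $b$ and the size of $R$. This holds for ReLU, sigmoid and tanh networks, and for LSTMs and GRUs.

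An integer $T$ is a *horizon* for $(R,\varepsilon)$ if the strings of length at least $T$ have total probability at most $\varepsilon^2/32$. Every consistent model has one. By Markov's inequality, $32/\varepsilon^2$ times the mean length suffices.

**Weighted and probabilistic automata.** In a weighted finite automaton (WFA), the weight of a path is the product of its initial, transition and final weights. The weight of a string is the sum of the weights of its paths. A WFA is *stochastic* if these string weights form a distribution. Its individual transitions may be negative.

A probabilistic automaton (PFA) is a stochastic WFA with nonnegative weights in which the initial weights sum to one, as do the outgoing and final weights of each state. It is *$k$-ambiguous* if every string has at most $k$ paths of nonzero weight, and *unambiguous* if $k=1$. Deterministic PFAs (DPFAs) are unambiguous, and a mixture of $k$ DPFAs is $k$-ambiguous.

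**Definition 3.1.** A *thresholded WFA* is a WFA with several vectors of final weights, computing $\mathcal B_0,\dots,\mathcal B_M$, together with positive cut-points $c_0,\dots,c_M$. It defines the distribution proportional to $\sum_j(\mathcal B_j(w)-c_j)_+$.

**Definition 3.2.** An extraction algorithm receives $R$, $\varepsilon$, a horizon $T$, and the parameters $n$ and possibly $k$. It is *efficient* if:

- it is randomized and succeeds with probability at least $2/3$;
- its time is polynomial in $|\Sigma|,n,k,T,1/\varepsilon$ and the size of $R$;
- the bit length of its output is polynomial in $|\Sigma|,n,k,T,1/\varepsilon$ alone.

The last condition prevents the algorithm from copying the network.

**Reduction to a finite support.** Round each next-symbol distribution of $R$, in a fixed way, to a rational distribution within total variation $\varepsilon^2/(32T)$. Force generation to stop after $T-1$ letters. Throughout, $P$ denotes the resulting distribution. It can be sampled and evaluated in polynomial time. Coupling the two generators symbol by symbol gives
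$$d_{TV}(R,P)\le\varepsilon^2/16,\qquad d_H(R,P)\le\varepsilon/4. \tag{1}$$

For $|w|<T$, let $\bar w=w\#^{T-|w|}\in\Gamma^T$. A function $f$ on $\Sigma^*$ gives a function $\bar f$ on $\Gamma^T$, with $\bar f(\bar w)=f(w)$ and value zero elsewhere. Put $\psi=\sqrt{\bar P}$, so that $\|\psi\|=1$.

**Rank.** Let $g$ be a function on a product $\Omega=\Gamma_1\times\dots\times\Gamma_L$ of alphabets. Its $t$-th *unfolding* is the matrix $(g(uv))_{u,v}$, with rows indexed by the prefixes $u$ of length $t$. The *rank* of $g$ is the largest rank of its unfoldings.

## 4 Computational results for unambiguous automata

### 4.1 Finding all low-rank correlations

**Definition 4.1.** A *frame* on $\Omega$ is a sequence of spaces $U_0=\mathbb R,U_1,\dots,U_L$, where $U_t$ consists of functions of prefixes of length $t$ and
$$U_t\subseteq U_{t-1}\otimes\mathbb R^{\Gamma_t}.$$
Its *width* is $\max_t\dim U_t$. The *zero frame* has $U_t=0$ for all $t\ge1$.

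A frame is stored through orthonormal bases. These are described by matrices $F_t^a$: the basis of $U_t$, evaluated at $a_1\cdots a_t$, is the row vector $F_1^{a_1}\cdots F_t^{a_t}$. A function is *explicit* if it is given by its coordinates in such a basis.

An explicit function can be evaluated by matrix products. If $f\in U_t$ has a unit coordinate vector $x$, we can also sample from $f^2$. Indeed, the basis of $U_{s-1}$ is orthonormal, so
$$\sum_{a_1,\dots,a_{s-1}}f(a_1\cdots a_t)^2=\|F_s^{a_s}\cdots F_t^{a_t}x\|^2,$$
and the letters can be drawn from right to left. The same holds for unit vectors of $U_{t-1}\otimes\mathbb R^{\Gamma_t}$.

Call a function $g$ on $\Omega$ *$C$-accessible* if, in polynomial time, we can evaluate $g$ to any given precision, and can sample and evaluate a distribution $\mu$ with $g^2\le C^2\mu$. In particular $\|g\|\le C$.

Every estimate below is an average of fresh samples of a variable with polynomially bounded second moment. By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $2/3$. We argue on that event.

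**Proposition 4.2.** *Given a frame $(U_t)$, a $C$-accessible function $g$, an integer $d$ and $\gamma>0$, one can compute in polynomial time a frame $(U'_t)$ and an explicit $\tilde g\in U'_L$ with the following properties. Here $\Pi$ is the orthogonal projection onto $U'_L$.*

1. *$U_t\subseteq U'_t$ and $\dim U'_t\le\dim U_t+3dLC^2/\gamma^2$.*
2. *$|\langle g-\Pi g,\alpha\rangle|\le\gamma\|\alpha\|$ for every $\alpha$ of rank at most $d$.*
3. *$\|\tilde g-\Pi g\|\le\gamma$.*

*Proof.* Put $\tau=\gamma^2/(3dL)$. We build $U'_1,\dots,U'_L$ in order.

*Construction.* Let $V_t=U'_{t-1}\otimes\mathbb R^{\Gamma_t}$. This space contains $U_t$. Let $N_t$ be the orthogonal complement of $U_t$ in it. With $G$ the $t$-th unfolding of $g$, consider on $N_t$ the form
$$S(e,e')=e^{\top}GG^{\top}e'=\sum_{u,u',v}e(u)\,g(uv)\,g(u'v)\,e'(u').$$
It is positive semidefinite, with trace at most $\|g\|^2\le C^2$.

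Let $e,e'$ be vectors of an orthonormal basis of $N_t$. Draw $uv$ from $\mu$ and, independently, $u'$ from $e'^2$. The variable
$$X=\frac{e(u)\,g(uv)\,g(u'v)}{\mu(uv)\,e'(u')}$$
has mean $S(e,e')$, and
$$\mathbb E X^2\le C^2\sum_{u,u',v}e(u)^2g(u'v)^2\le C^4 .$$
Estimating every entry, we obtain a symmetric $\hat S$ with $\|\hat S-S\|_{\mathrm{op}}\le\tau$.

Let $E_t$ be spanned by the eigenvectors of $\hat S$ with eigenvalue above $2\tau$, and set $U'_t=U_t\oplus E_t$. On unit vectors of $E_t$ the form $S$ exceeds $\tau$. Hence $\dim E_t\le C^2/\tau$, which proves property 1. On unit vectors of $V_t$ orthogonal to $U'_t$, the form $S$ is at most $3\tau$.

*Analysis.* Let $\Pi_t$ be the orthogonal projection of $\mathbb R^\Omega$ onto $U'_t\otimes\mathbb R^{\Gamma_{t+1}\times\dots\times\Gamma_L}$. These spaces decrease with $t$, with $\Pi_0=I$ and $\Pi_L=\Pi$. So the operators $D_t=\Pi_{t-1}-\Pi_t$ are mutually orthogonal projections, and their sum is $I-\Pi$.

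On the $t$-th unfolding, $D_t$ acts by left multiplication with the projection onto $V_t\cap(U'_t)^\perp$. Therefore the $t$-th unfolding of $D_tg$ has operator norm at most $\sqrt{3\tau}$. That of $D_t\alpha$ has rank at most $d$, so its singular values sum to at most $\sqrt d\,\|D_t\alpha\|$. It follows that
$$|\langle D_tg,\alpha\rangle|=|\langle D_tg,D_t\alpha\rangle|\le\sqrt{3\tau d}\;\|D_t\alpha\|.$$
Since $\sum_t\|D_t\alpha\|^2\le\|\alpha\|^2$, the sum of these bounds is at most $\sqrt{3\tau dL}\,\|\alpha\|=\gamma\|\alpha\|$. This is property 2.

Finally, let $e$ be a basis vector of $U'_L$ and draw $x$ from $e^2$. Then $g(x)/e(x)$ has mean $\langle g,e\rangle$ and second moment at most $C^2$. Estimating these coordinates gives $\tilde g$ and property 3.

*Precision.* We keep a rational orthonormal basis of each $V_t$ that begins with a basis of $U_t$. When $U_{t-1}$ grows, we append the new coordinate vectors. Rational rotations are dense among plane rotations. So Jacobi's method gives, in polynomial time, a rational orthogonal matrix that diagonalizes an estimate of $S$ up to error $\tau/2$. We take an estimate accurate to $\tau/2$ and define $\hat S$ by dropping the off-diagonal remainder.

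All bases thus remain rational and exactly orthonormal. Their bit lengths grow additively from one call to the next, by an amount polynomial in the dimensions and in $\log(C/\tau)$. They do not depend on how $g$ is computed. ∎

We turn an explicit function into a distribution by squaring it.

**Proposition 4.3.** *Let $\phi$ be explicit in a frame of width $r$ on $\Gamma^T$, with $\|\phi\|\le1$. One can compute a stochastic WFA $\mathcal B$ with at most $Tr^2$ states such that $\mathcal B(w)\ge\phi(\bar w)^2$ whenever $|w|<T$.*

*Proof.* Let $x$ be the coordinate vector of $\phi$. For $0\le t<T$, create a layer of states indexed by pairs of basis vectors of $U_t$. The single state of layer $0$ has initial weight one. A letter $a\in\Sigma$ leads from layer $t-1$ to layer $t$ by the matrix $F_t^a\otimes F_t^a$. Layer $t$ has final weights $y_t\otimes y_t$, where $y_t=F_{t+1}^{\#}\cdots F_T^{\#}x$.

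This automaton gives weight $\phi(\bar w)^2$ to strings shorter than $T$, and zero to the others. Its total weight is at most one and is computed by matrix products. Add the missing weight to the final weight of layer $0$. This changes only the weight of the empty string. ∎

### 4.2 The extraction problem for the Hellinger distance

**Problem.** *Extraction against unambiguous automata.*
**Instance:** A consistent RNN-LM $R$, an accuracy $\varepsilon$, a horizon $T$ and an integer $n$.
**Task:** Find a stochastic WFA that is nearly as close to $R$ as every $n$-state unambiguous PFA.

Let $\mathcal A$ be such a PFA and put $\alpha=\sqrt{\bar{\mathcal A}}$. We claim that
$$\|\alpha\|\le1\quad\text{and}\quad\operatorname{rank}\alpha\le n+1. \tag{2}$$
The first bound holds because $\mathcal A$ is a distribution. For the second, each string has at most one path of nonzero weight, so taking the square root of every weight gives an $n$-state WFA for $\sqrt{\mathcal A}$. In the $t$-th unfolding of $\alpha$, the row of a prefix without $\#$ depends linearly on the state vector of this WFA. Every other row is a multiple of the indicator of $\#^{T-t}$.

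**Theorem 4.4.** *There is an efficient algorithm that outputs a stochastic WFA $\mathcal B$ with $O(n^2T^3/\varepsilon^8)$ states such that*
$$d_H(R,\mathcal B)\le d_H(R,\mathcal A)+\varepsilon$$
*for every $n$-state unambiguous PFA $\mathcal A$.*

*Proof.* The function $\psi$ is $1$-accessible, with $\mu=\bar P$. Apply Proposition 4.2 to $g=\psi$ and the zero frame, with $d=n+1$ and $\gamma=\varepsilon^2/12$. The resulting width is $O(nT/\varepsilon^4)$.

Let $\phi=\tilde g/\|\tilde g\|$, or $\phi=0$ if $\tilde g=0$. By (2) and properties 2 and 3,
$$\langle\psi,\phi\rangle=\langle\Pi\psi,\phi\rangle\ge\|\tilde g\|-\gamma\ge\|\Pi\psi\|-2\gamma\ge\langle\psi,\alpha\rangle-3\gamma .$$
Let $\mathcal B$ be given by Proposition 4.3. Its weights are rational, since they involve only $\|\tilde g\|^2$. We have $\sum_w\sqrt{P(w)\mathcal B(w)}\ge\langle\psi,\phi\rangle$ and $\sum_w\sqrt{P(w)\mathcal A(w)}=\langle\psi,\alpha\rangle$. Hence
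$$d_H(P,\mathcal B)^2\le d_H(P,\mathcal A)^2+\varepsilon^2/4 .$$
So $d_H(P,\mathcal B)\le d_H(P,\mathcal A)+\varepsilon/2$. Two applications of (1) finish the proof. ∎

A poor result of this algorithm therefore says something about the network.

**Corollary 4.5.** *The algorithm can also output a number $D$ such that $d_H(R,\mathcal B)\le D+\varepsilon$, while $d_H(R,\mathcal A)\ge D-2\varepsilon$ for every $n$-state unambiguous PFA $\mathcal A$.*

*Proof.* For $w$ drawn from $P$, the variable $\sqrt{\mathcal B(w)/P(w)}$ has mean $1-d_H(P,\mathcal B)^2$ and second moment at most one. We can thus find $D$ within $\varepsilon/2$ of $d_H(P,\mathcal B)$. By (1), it is within $\varepsilon$ of $d_H(R,\mathcal B)$. Theorem 4.4 gives the second claim. ∎

### 4.3 The extraction problem for the total variation distance

Total variation is not a function of one inner product. To handle it, we extend Proposition 4.2 to concave objectives.

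**Proposition 4.6.** *Let $\Phi:\mathbb R^\Omega\to\mathbb R$ be concave, let $\rho,C\ge1$ and let $0<\eta\le1$. Suppose that, for any explicit $\phi$ with $\|\phi\|\le\rho$, we can obtain in polynomial time a $C$-accessible $g$ such that*
$$\Phi(y)\le\Phi(\phi)+\langle g,y-\phi\rangle+\eta\qquad\text{for all }y. \tag{3}$$
*Then we can compute in polynomial time an explicit $\phi$ with $\|\phi\|\le\rho$ and*
$$\Phi(\phi)\ge\Phi(\alpha)-4\eta$$
*for every $\alpha$ of rank at most $d$ and norm at most $\rho$. The bit length of $\phi$ is polynomial in $d,L,C,\rho,1/\eta$ and the alphabet sizes.*

*Proof.* Put $\gamma=\eta/(3\rho)$, $s=\eta/(4C^2)$ and $m=\lceil4\rho^2C^2/\eta^2\rceil$. Start from the zero frame and $\phi_0=0$.

At step $i$, obtain $g_i$ from (3) at $\phi_i$. Enlarge the current frame by applying Proposition 4.2 to $g_i$, which gives $\tilde g_i$. Project $\phi_i+s\tilde g_i$ radially onto the ball of radius $\rho$. Round its coordinates toward zero, moving it by at most $s\eta/(2\rho)$, and call the result $\phi_{i+1}$.

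The enlarged frame still contains $\phi_i$, so $g_i-\Pi g_i$ is orthogonal to $\phi_i$. By properties 2 and 3,
$$\langle g_i-\tilde g_i,\alpha-\phi_i\rangle\le\gamma\rho+2\gamma\rho=\eta. \tag{4}$$
Projection onto the ball does not increase the distance to $\alpha$, and $\|\tilde g_i\|\le2C$. Including the rounding error,
$$\|\phi_{i+1}-\alpha\|^2\le\|\phi_i-\alpha\|^2-2s\langle\tilde g_i,\alpha-\phi_i\rangle+4s^2C^2+2s\eta .$$
Summing over $0\le i<m$ gives
$$\frac1m\sum_i\langle\tilde g_i,\alpha-\phi_i\rangle\le\frac{\rho^2}{2sm}+2sC^2+\eta\le2\eta .$$
With (3) and (4), this yields $\frac1m\sum_i\Phi(\phi_i)\ge\Phi(\alpha)-4\eta$. By concavity, the average of the $\phi_i$ is the required function. It is explicit in the last frame, whose width is at most $1+3mdLC^2/\gamma^2$. ∎

**Theorem 4.7.** *There is an efficient algorithm that outputs a stochastic WFA $\mathcal B$ such that*
$$d_{TV}(R,\mathcal B)\le2\,d_{TV}(R,\mathcal A)+\varepsilon$$
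*for every $n$-state unambiguous PFA $\mathcal A$.*

*Proof.* On $\Omega=\Gamma^T$, consider the concave function
$$\Phi(\phi)=-2\sum_x\psi(x)\,(\psi(x)-\phi(x))_+ .$$
Its supergradient $g=2\psi\cdot\mathbf 1[\phi<\psi]$ is $2$-accessible. Apply Proposition 4.6 with $\rho=1$, $d=n+1$ and $\eta=\varepsilon/8$, and then Proposition 4.3.

For every real $\phi(x)$ we have $\psi^2-\phi^2\le2\psi(\psi-\phi)$ at $x$. Therefore
$$d_{TV}(P,\mathcal B)\le\sum_x(\psi(x)^2-\phi(x)^2)_+\le-\Phi(\phi).$$
For the nonnegative function $\alpha$ of (2) we have $\psi(\psi-\alpha)_+\le(\psi^2-\alpha^2)_+$, so $-\Phi(\alpha)\le2d_{TV}(P,\mathcal A)$. Hence $d_{TV}(P,\mathcal B)\le2d_{TV}(P,\mathcal A)+\varepsilon/2$. By (1), replacing $P$ with $R$ costs at most $3\varepsilon^2/16$. ∎

## 5 Computational results for automata of bounded ambiguity

When a string has several paths, the square root of their total weight is no longer obtained weight by weight, and the proof of (2) fails. We use a different embedding, which also removes the factor two.

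**Problem.** *Extraction against $k$-ambiguous automata.*
**Instance:** $R,\varepsilon,T,n$ as before, and an integer $k$.
**Task:** Find a thresholded WFA that is nearly as close to $R$ as every $n$-state $k$-ambiguous PFA.

We treat both distances together. Let $\theta:\mathbb R\to\mathbb R$ be concave, nondecreasing and $1$-Lipschitz, with $\theta(0)=0$ and $\theta\le1$. Assume that a supergradient $\theta'$ is efficiently computable. Define the similarity
$$\mathrm{Sim}(Q)=\sum_{w:P(w)>0}P(w)\,\theta\big(Q(w)/P(w)\big).$$
For a small rational $\eta>0$, put
$$K=16/\eta,\qquad \delta=\eta/(2K),\qquad M=\lceil\log_4(k|\Gamma|^T/\eta)\rceil .$$
We work on $\Omega=\Gamma^T\times\{0,\dots,M\}$, which has $L=T+1$ coordinates. In this section, $w$ ranges over strings shorter than $T$.

• **Construction of the objective.** For $\phi\in\mathbb R^\Omega$, define
$$q_\phi(w,j)=2^{-j}\phi(\bar w,j)-\delta4^{-j},\qquad Q_\phi(w)=\sum_{j=0}^M\big(q_\phi(w,j)\big)_+,\qquad Z(\phi)=\sum_wQ_\phi(w).$$
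Let $J_w=\{j\le M:4^{-j}\le KP(w)\}$ and $\ell_\phi(w)=\sum_{j\in J_w}q_\phi(w,j)$. Set
$$\Phi(\phi)=\mathrm{Sim}(\ell_\phi)-(Z(\phi)-1)_+ .$$
Since $\ell_\phi$ is affine in $\phi$ and $Z$ is convex, $\Phi$ is concave.

We have $\ell_\phi\le Q_\phi$. Dividing $Q_\phi$ by $Z(\phi)$ either increases it pointwise or removes a total weight of $Z(\phi)-1$. The properties of $\theta$ then give
$$\Phi(\phi)\le Z(\phi),\qquad\text{and}\qquad \mathrm{Sim}\big(Q_\phi/Z(\phi)\big)\ge\Phi(\phi)\ \text{ if }Z(\phi)>0. \tag{5}$$

• **Construction of a low-rank function from a PFA.** This construction is used only in the analysis. Let $\mathcal A$ be an $n$-state $k$-ambiguous PFA. Give each of its nonzero weights $p$ the integer *cost* $\lfloor L\log_4(1/p)\rfloor$. If the costs along a path sum to $c$, call $j=\lfloor c/L\rfloor$ the *level* of the path.

A path for a string shorter than $T$ has at most $L$ weights. So its weight $\pi$ and its level $j$ satisfy
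$$4^{-j-2}<\pi\le4^{-j}. \tag{6}$$
Let $\mathcal A_j(w)$ be the total weight of the paths of level $j$ for $w$. Define
$$\alpha(\bar w,j)=2^j\mathcal A_j(w),$$
and let $\alpha$ vanish on the rest of $\Omega$.

**Proposition 5.1.** *We have $\|\alpha\|^2\le k$ and $\operatorname{rank}\alpha\le(nL+1)(M+1)$.*

*Proof.* By (6), $\mathcal A_j(w)\le k4^{-j}$. Thus
$$\|\alpha\|^2=\sum_{w,j}4^j\mathcal A_j(w)^2\le k\sum_{w,j}\mathcal A_j(w)\le k.$$

Costs are nonnegative, and only paths of cost below $L(M+1)$ contribute to $\alpha$. For a prefix without $\#$, record the total weight of the partial paths that reach each state with each such cost. The row of the prefix is a linear function of these $nL(M+1)$ numbers. The row of a length-$t$ prefix containing $\#$ is a combination of the indicators of the $M+1$ suffixes $(\#^{T-t},j)$. ∎

**Proposition 5.2.** *We have $\Phi(\alpha)\ge\mathrm{Sim}(\mathcal A)-3\eta$.*

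*Proof.* Since $q_\alpha(w,j)=\mathcal A_j(w)-\delta4^{-j}$, we have $Z(\alpha)\le1$, and the penalty vanishes. Also,
$$\sum_{j\in J_w}\delta4^{-j}\le\tfrac43\delta KP(w)\le\eta P(w).$$

Call $w$ *heavy* if it has a path whose level $j$ satisfies $4^{-j}>KP(w)$. By (6), a heavy string has $\mathcal A(w)>KP(w)/16$. So the heavy strings have total $P$-probability at most $16/K=\eta$. For such a string, $\ell_\alpha(w)\ge-\eta P(w)$. As $\theta\le1$, its term in $\mathrm{Sim}(\ell_\alpha)$ is smaller than its term in $\mathrm{Sim}(\mathcal A)$ by at most $P(w)+\eta P(w)$.

If $w$ is not heavy, the only paths missed by $J_w$ have level above $M$. Then
$$\ell_\alpha(w)\ge\mathcal A(w)-k4^{-M}-\eta P(w),$$
and its term is smaller by at most $k4^{-M}+\eta P(w)$.

There are at most $|\Gamma|^T$ strings, and $k4^{-M}|\Gamma|^T\le\eta$. The total loss is at most $3\eta$. ∎

It remains to show that $\Phi$ can be optimized. The penalty involves strings that the network may never produce. The cut-points solve this problem: they ensure that the gradient of the penalty is dominated by $\phi$ itself, and we can sample from $\phi^2$.

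**Proposition 5.3.** *The hypothesis of Proposition 4.6 holds for $\Phi$, with $\rho=\sqrt k$ and $C^2=2K(M+1)+2k/\delta^2$.*

*Proof.* The inequality $ab-\delta a^2\le b^2/(4\delta)$ gives
$$\big(q_\phi(w,j)\big)_+\le\phi(\bar w,j)^2/(4\delta). \tag{7}$$
If $\phi=0$, then $Z(\phi)=0$. Otherwise $Z(\phi)$ is the mean, under $\phi^2/\|\phi\|^2$, of a computable variable with values in $[0,k/(4\delta)]$. So we can estimate $Z(\phi)$ within $\eta$. Let $b=1$ if the estimate exceeds one, and $b=0$ otherwise.

Define two functions that vanish outside the padded strings:
$$g_1(\bar w,j)=2^{-j}\,\mathbf 1[j\in J_w]\;\theta'\big(\ell_\phi(w)/P(w)\big),\qquad g_2(\bar w,j)=2^{-j}\,\mathbf 1[q_\phi(w,j)>0].$$
When $P(w)=0$, the set $J_w$ is empty and $g_1(\bar w,j)=0$. The function $g_1$ is a supergradient of the first term of $\Phi$, and $g_2$ is a subgradient of $Z$. For every $y$,
$$(Z(y)-1)_+\ge b\,(Z(y)-1)\ge b\,(Z(\phi)-1)+b\langle g_2,y-\phi\rangle .$$
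By the choice of $b$, we have $b(Z(\phi)-1)\ge(Z(\phi)-1)_+-\eta$. Hence $g=g_1-bg_2$ satisfies (3).

By the definition of $J_w$, we have $g_1(\bar w,j)^2\le KP(w)$. Where $g_2\ne0$, we have $\phi>\delta2^{-j}$, so $g_2^2\le\phi^2/\delta^2$. Both functions are nonnegative, so $g^2\le g_1^2+g_2^2$.

Let $\mu_1$ draw $\bar w$ from $\bar P$ and $j$ uniformly. Let $\mu$ be the equal mixture of $\mu_1$ and $\phi^2/\|\phi\|^2$, or $\mu=\mu_1$ if $\phi=0$. Then $g^2\le C^2\mu$. ∎

**Theorem 5.4.** *Let $d$ be either $d_{TV}$ or $d_H$. There is an efficient algorithm that outputs a thresholded WFA whose distribution $Q$ satisfies*
$$d(R,Q)\le d(R,\mathcal A)+\varepsilon$$
*for every $n$-state $k$-ambiguous PFA $\mathcal A$. One can sample from $Q$ in expected polynomial time without using $R$.*

*Proof.* Propositions 4.6 and 5.1–5.3 give an explicit $\phi$ with $\|\phi\|^2\le k$ and $\Phi(\phi)\ge\mathrm{Sim}(\mathcal A)-7\eta$ for every such $\mathcal A$.

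Estimate $Z(\phi)$ within $\eta$. If the estimate is below $2\eta$, then $\Phi(\phi)\le3\eta$ by (5). In that case let $Q$ be concentrated on the empty string, and note that $\mathrm{Sim}(Q)\ge0$. Otherwise $Z(\phi)\ge\eta$, and we let $Q=Q_\phi/Z(\phi)$. In both cases, by (5),
$$\mathrm{Sim}(Q)\ge\mathrm{Sim}(\mathcal A)-10\eta. \tag{8}$$

The functions $\mathcal B_j(w)=2^{-j}\phi(\bar w,j)$ are computed by one layered WFA with transition matrices $F_t^a$. They differ only in their final weights, which absorb the padding and the last coordinate $j$. So $Q$ is given by a thresholded WFA with cut-points $\delta4^{-j}$.

To sample from $Q$, draw from $\phi^2/\|\phi\|^2$. Accept an outcome $(\bar w,j)$ with probability $4\delta\,(q_\phi(w,j))_+/\phi(\bar w,j)^2$, which is at most one by (7). Reject outcomes that are not padded strings. A trial succeeds with probability at least $4\delta\eta/k$, and the accepted $w$ has distribution $Q$.

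*Total variation.* Take $\theta(x)=\min(x,1)$ and $\eta=\varepsilon/20$. Then $\mathrm{Sim}=1-d_{TV}(P,\cdot)$ on distributions, and (8) gives $d_{TV}(P,Q)\le d_{TV}(P,\mathcal A)+\varepsilon/2$.

*Hellinger distance.* Put $\Lambda=16/\varepsilon^2$ and $\eta=\varepsilon^2/(80\Lambda)$. Take $\theta(x)=\min(x,\sqrt x/\Lambda,1)$ for $x\ge0$, and $\theta(x)=x$ for $x<0$. For $x\ge0$,
$$0\le\sqrt x-\Lambda\theta(x)\le(1+x)/\Lambda .$$
With (8), this gives
$$d_H(P,Q)^2\le d_H(P,\mathcal A)^2+10\Lambda\eta+2/\Lambda=d_H(P,\mathcal A)^2+\varepsilon^2/4 .$$

In both cases, (1) transfers the bound from $P$ to $R$. ∎

**Remarks:**

- **Other architectures.** The algorithms only sample and evaluate $P$. They apply to any language model that reports its next-symbol probabilities, and they do not inspect hidden states.
- **Position-dependent competitors.** The rank bounds in (2) and Proposition 5.1 concern one position at a time. The guarantees therefore also hold against automata whose weights change with the position, with $n$ states at each position.

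## 6 Computational results for the Kullback–Leibler divergence

Networks are trained by minimizing cross-entropy, so it is natural to ask for the same guarantee in that loss. We show that this is hard under a standard assumption.

The *noisy parity assumption* concerns independent examples $(x,y)$ with $x$ uniform in $\{0,1\}^\ell$. In the first case, $y$ is the parity of a fixed secret random subset of the bits of $x$, flipped with probability $1/8$. In the second, $y$ is a uniform bit. The assumption says that no randomized polynomial-time algorithm distinguishes the two cases with constant advantage.

**Problem.** *Extraction in Kullback–Leibler divergence.*
**Instance:** A consistent ReLU RNN-LM $R$ over $\{0,1\}$, a horizon $T$ for $\varepsilon=1/4$, and an integer $n$.
**Task:** Find a stochastic WFA $\mathcal B$ with $\mathrm{KL}(R\|\mathcal B)\le\mathrm{KL}(R\|\mathcal A)+1/4$ for every $n$-state DPFA $\mathcal A$.

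**Theorem 6.1.** *Under the noisy parity assumption, this problem has no efficient algorithm.*

*Proof.* We combine the parity automaton of [11] with an Occam argument [22]. Suppose that an efficient algorithm exists, with outputs of at most $p=p(n,T)$ bits. Take
$$n=2\ell+3,\qquad T=\ell+2,\qquad m=20p+\ell,\qquad \zeta=\ell^{-2}.$$
Draw $m$ examples and write them as strings $z_i=x_iy_i$. Let $E$ be their empirical distribution.

• **Construction of an RNN.** Create a neuron $h_u$, initially zero, for each prefix $u$ of an example. Let $\lambda$ be the empty string. On reading a symbol $a$, update
$$h_\lambda\leftarrow\mathrm{ReLU}(\mathbf 1[a=\#]),\qquad h_{ub}\leftarrow\mathrm{ReLU}(h_u+\mathbf 1[a=b]-1).$$
After reading $\#u$, the neuron $h_u$ equals one if it exists, and all others are zero.

Set $O'=0$. Choose column $u$ of $O$ so that every next-symbol probability is at least $1-\zeta/T$ times its value under $E$. Rational logits of polynomial length suffice.

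We can then write $R=(1-\zeta)E+\zeta R'$ for a distribution $R'$. Outside the prefixes of the examples, the network stops with probability $1/3$ at each step. So $R$ is consistent, and $T$ is a horizon for large $\ell$. The mean of $(|w|-\ell-1)_+$ under $R$ is at most $3\zeta$, so the mean length under $R'$ is at most $\ell+4$.

Run the algorithm on $R$, and accept if $H(E,\mathcal B)\le\ell+0.9$.

• **The parity case.** Consider the DPFA that emits $\ell$ fair bits while tracking the secret parity, then emits the noisy parity, and then stops. It has at most $n$ states. Mix each of its next-symbol distributions with the uniform one, with weight $\zeta$, and let its last state loop on letters. Call the result $\mathcal A$.

The entropy of a bit with bias $1/8$ is less than $0.55$. By the law of large numbers, $H(E,\mathcal A)\le\ell+0.55+o(1)$ with probability $1-o(1)$. For every $w$, we also have $-\log_2\mathcal A(w)\le(|w|+1)\log_2(3/\zeta)$. Hence
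$$H(R,\mathcal A)\le H(E,\mathcal A)+\zeta(\ell+5)\log_2(3/\zeta)\le\ell+0.55+o(1).$$
If the algorithm succeeds, then
$$(1-\zeta)H(E,\mathcal B)\le H(R,\mathcal B)\le\ell+0.8+o(1).$$
So we accept with probability at least $2/3-o(1)$.

• **The uniform case.** For a fixed stochastic $\mathcal B$, the product $\prod_i\mathcal B(z_i)$ has mean at most $2^{-m(\ell+1)}$. By Markov's inequality, $H(E,\mathcal B)\le\ell+0.9$ has probability at most $2^{-m/10}$. There are fewer than $2^{p+1}$ possible outputs, and $2^{p+1-m/10}=o(1)$. Counting the runs in which the algorithm fails, we accept with probability at most $1/3+o(1)$.

The two cases are thus distinguished with constant advantage, which contradicts the assumption. ∎

The same proof applies to any output format whose probabilities can be computed in polynomial time.

## 7 Conclusion and perspectives

Exact comparison of an RNN-LM with an automaton is intractable, but extraction with a guarantee is not. From any consistent network, one can obtain in polynomial time a stochastic weighted automaton that matches the best $n$-state unambiguous automaton in Hellinger distance, up to $\varepsilon$. A thresholded output extends this to total variation and to polynomial ambiguity. The choice of distance matters, since the Kullback–Leibler version is hard under the noisy parity assumption.

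The results have limits. The extracted machines are weighted, their size grows with the horizon, and the exponents in our bounds are too large for direct use. We do not know whether the same guarantees can be met in polynomial time by a deterministic output, or against PFAs of unrestricted ambiguity. Nor do we know whether the factor two in Theorem 4.7 can be removed without thresholds.

## References

1. R. Marzouk, C. de la Higuera. Distance and equivalence between finite state machines and recurrent neural networks: computational results. arXiv:2004.00478, 2020.
2. C. L. Giles, C. B. Miller, D. Chen, H. H. Chen, G. Z. Sun, Y. C. Lee. Learning and extracting finite state automata with second-order recurrent neural networks. *Neural Computation*, 1992.
3. S. Ayache, R. Eyraud, N. Goudian. Explaining black boxes on sequential data using weighted automata. ICGI, 2018.
4. G. Weiss, Y. Goldberg, E. Yahav. Learning deterministic weighted automata with queries and counterexamples. NeurIPS, 2019.
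5. T. Okudono, M. Waga, T. Sekiyama, I. Hasuo. Weighted automata extraction from recurrent neural networks via regression on state spaces. AAAI, 2020.
6. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 2000.
7. A. Clark, F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 2004.
8. S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.
9. A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
10. Y. Chen, S. Gilroy, A. Maletti, J. May, K. Knight. Recurrent neural networks as weighted language recognizers. NAACL, 2018.
11. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.
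12. N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.
13. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.
14. S. Arunachalam, A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.
15. C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.
16. I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.
17. E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.
18. M. Van den Nest. Simulating quantum computers with probabilistic methods. *Quantum Information and Computation*, 2011.
19. A. Ferris, G. Vidal. Perfect sampling with unitary tensor networks. *Physical Review B*, 2012.
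20. R. Bailly. Quadratic weighted automata: spectral algorithm and likelihood maximization. ACML, 2011.
21. P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC, 2008.
22. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
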